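# Sharp Euler–Maruyama Error Bounds for Diffusion Processes Observed at Discrete Times with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** A diffusion with constant scalar volatility $\gamma$ and random drift parameters is observed at $J+1$ times of $[0,T]$, with Gaussian errors of variance $\sigma^2$. Donnet and Samson showed that replacing a smooth diffusion by its Euler–Maruyama scheme of step $h$ changes the conditional distribution of the hidden data, the likelihood and the posterior distribution by at most $C(y)h$, for a fixed design. We determine how these errors depend on the number of observations and on the noise level. For a drift that is Lipschitz in space and time, under a moment condition on the random parameters, the Kullback–Leibler errors on the likelihood and on the posterior, averaged over the data, are at most of order $h^2D$, where $D\le\min(J,\,1+2\gamma\sqrt{JT}/\sigma)$. The error on the conditional distribution of $m$ hidden values is at most of order $h^2(D+m)$. For fixed $\sigma>0$, $\gamma$ and $T$, the total variation error on the law of the data is therefore $O(hJ^{1/4})$, although the error on the hidden process can be of order $hJ^{1/2}$. Matching lower bounds are proved for an Ornstein–Uhlenbeck process observed at equidistant times.

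**Key-words:** Bayesian estimation, Chaining, Diffusion process, Euler–Maruyama approximation, Incomplete data model, Kullback–Leibler divergence, Measurement noise, Mixed effects model

## 1 Introduction

Drug concentrations, asset prices and many other quantities are modelled by stochastic differential equations (SDEs), but they are recorded at finitely many times and with measurement error. The transition densities are rarely explicit, so estimation is usually carried out on a surrogate model in which the diffusion is replaced by its Euler–Maruyama scheme. The user must then choose the step $h$, and needs to know how this choice should depend on the amount and the precision of the data.

Donnet and Samson (2005) consider the model
$$Y_j=Z(t_j)+\sigma\varepsilon_j,\qquad dZ(t)=F(Z(t),t,\Phi)\,dt+\gamma\,dB(t),$$
where $\Phi$ is an unobserved random parameter. Their Theorem 3 bounds by $C(y)h$ the error on the conditional distribution of $(Z,\Phi)$, on the likelihood and on the posterior distribution. The drift is infinitely differentiable with bounded derivatives, and $\sigma$ and $\gamma$ are bounded below. The proof multiplies the transition density estimates of Bally and Talay (1996), and the growth of $C(y)$ with the number of observations is not tracked.

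The error at a single time has since been studied closely. Gobet and Labart (2008) give sharp density estimates in small time. Bencheikh and Jourdain (2022) obtain the order $h\log(1/h)$ in total variation for a bounded drift with bounded divergence, using a scheme with randomized time argument. Kullback–Leibler bounds of order $h^2$ for smooth coefficients are proved by Mou *et al.* (2022) and Li *et al.* (2024), and Altschuler and Chewi (2024) give a general framework for this divergence.

Joint laws at many times have been compared for exact observations. For the estimation of the drift, Milstein and Nussbaum (1998) and Genon-Catalot and Larédo (2014) prove asymptotic equivalence with the Euler scheme. Konakov *et al.* (2014) allow a general smooth volatility and $k$ Euler steps between observations, and show that the joint laws merge when $J/k^2\to0$. For constant volatility and $k=1$, Clément (2022, Remark 4.2) obtains the total variation rate $J^{-1/2}$, that is, $h\sqrt J$. These last two results are the closest to ours.

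Bounds on the hidden process carry over to noisy data, but they draw no benefit from the noise. No argument of this kind can do better than $h\sqrt J$, because this is the true size of the error on $(Z(t_j))_j$ in the simplest example (Theorem 2 with $\sigma=0$).

The objective of this paper is to go below that barrier. We show that $J$ can be replaced by an effective number of observations $D$, which is at most of order $\sqrt J$ at a fixed noise level, and that the resulting orders are attained. The exponent in $hJ^{1/4}$ is the one found by Gloter and Jacod (2001) for the estimation of a volatility from noisy data (see also Reiß, 2011). The reason is that, at scales larger than $h$, the Euler scheme behaves like a diffusion whose volatility is wrong by a relative amount of order $h$. To our knowledge, the bound for noisy observations is new even for smooth drifts.

Section 2 describes the two models. Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 applies them to a pharmacokinetic mixed model, and Section 6 discusses their limits. The proofs are in the appendices.

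## 2 Data and Model

### 2.1 Incomplete data model

Let $0=t_0\le t_1\le\dots\le t_J=T$, with $T>0$. The data $Y=(Y_j)_{0\le j\le J}$ follow the model
$$
\left.\begin{aligned}
Y_j&=g(Z(t_j))+\sigma\varepsilon_j,\\
dZ(t)&=F(Z(t),t,\Phi)\,dt+\gamma\,dB(t),\qquad Z(0)=Z_0(\Phi),\\
\Phi&\sim\pi(\cdot\,;\beta).
\end{aligned}\right\}\qquad(\mathcal M)
$$
Here $B$ is a Brownian motion in $\mathbb R^d$, the $\varepsilon_j$ are standard Gaussian vectors in $\mathbb R^{d'}$, and $B,\Phi,\varepsilon_0,\dots,\varepsilon_J$ are independent. The map $g:\mathbb R^d\to\mathbb R^{d'}$ is 1-Lipschitz. The parameter is $\theta=(\beta,\gamma^2,\sigma^2)$, with $\gamma>0$ and $\sigma\ge0$. Donnet and Samson treat the case $d=d'=1$, $g(x)=x$.

### 2.2 Diffusion model

*Assumption* **(A)**: The drift $F$ is measurable, and there are measurable functions $L=L(\phi)>0$ and $A=A(\phi)\ge0$ such that, for all $x,x',t,t',\phi$,

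1. $|F(x,t,\phi)-F(x',t,\phi)|\le L|x-x'|$,
2. $|F(0,t,\phi)|\le LA$,
3. $|F(x,t,\phi)-F(x,t',\phi)|\le L^2(A+|x|)\,|t-t'|$.

Neither $L$ nor $A$ has to be bounded in $\phi$. The size of the process is measured by
$$
V(\phi)=(1+LT)\Big(1+\frac{L}{\gamma^2}\Big(A^2+\sup_{t\le T}E\big[|Z(t)|^2\,\big|\,\Phi=\phi\big]\Big)\Big).
$$

### 2.3 Approximate model and effective number of observations

Let $0=\tau_0<\dots<\tau_N=T$ be a grid containing the $t_j$, with steps $h_n=\tau_n-\tau_{n-1}$ and $h=\max_n h_n$. The model $\mathcal M_h$ is obtained from $\mathcal M$ by replacing $Z$ with the scheme
$$
W(\tau_n)=W(\tau_{n-1})+h_nF(W(\tau_{n-1}),\tau_{n-1},\Phi)+\gamma\,(B(\tau_n)-B(\tau_{n-1})),\qquad W(0)=Z_0(\Phi).
$$
Distributions are denoted by $p$ under $\mathcal M$ and by $q$ under $\mathcal M_h$. We write $\|\cdot\|_{TV}$ for the $L^1$ distance, $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\mathrm{KL}(p\|q)=\int p\log(p/q)$. Recall that $\|p-q\|_{TV}^2\le2\,\mathrm{KL}$ and $\frac14\|p-q\|_{TV}^2\le\mathsf H^2\le\mathrm{KL}$.

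Let $n(s,s')$ be the number of indices $j$ with $s<t_j<s'$.

**Definition.** The *effective number of observations* $D$ is the smallest number of intervals in a partition of $[0,T]$ whose intervals $(s,s')$ all satisfy
$$n(s,s')\,(s'-s)\le\sigma^2/\gamma^2 .$$

Consider an interval of length $l$ containing observation times $u_1\le\dots\le u_n$. We call *$k$-splitting* the insertion of the $k-1$ equally spaced points and of the points $u_{\lceil in/k\rceil}$, $1\le i<k$. It produces at most $2k-1$ open intervals, each of length at most $l/k$ and containing at most $n/k$ observation times. The $2k$-splitting refines the $k$-splitting.

Using either the observation times themselves, or the $k$-splitting of $(0,T)$ with $k=\lceil\gamma\sqrt{JT}/\sigma\rceil$, we get for every design
$$
D\le\min\Big(J,\;1+\frac{2\gamma\sqrt{JT}}{\sigma}\Big).\tag{1}
$$

## 3 Bounds on the error induced by the Euler–Maruyama approximation

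For a set $S$ of observation times, write $Z_S=(Z(s))_{s\in S}$ and $W_S=(W(s))_{s\in S}$. For $m\ge0$, set
$$
\mathcal E_m(\theta)=h^2\,E\big[L(\Phi)^2\big(D+m+V(\Phi)\big)\big].
$$

**Theorem 1** *Let assumption (A) hold. There is a constant $C$, depending only on $d$, such that for every design, every grid and every $\theta$, the following bounds hold.*

1. *If $S$ has $m$ elements, then, with $Y$ drawn from $\mathcal M$,*
$$E\,\mathrm{KL}\big(p_{Z_S,\Phi|Y}\,\big\|\,q_{W_S,\Phi|Y}\big)\le C\,\mathcal E_m(\theta).$$

2. *The likelihoods satisfy*
$$\mathrm{KL}\big(p_Y(\cdot\,;\theta)\,\big\|\,q_Y(\cdot\,;\theta)\big)\le C\,\mathcal E_0(\theta).$$

3. *For any prior $p_\theta$, with $\theta$ drawn from the prior and $Y$ from $\mathcal M$,*
$$E\,\mathrm{KL}\big(p_{\theta|Y}\,\big\|\,q_{\theta|Y}\big)\le C\int\mathcal E_0(\theta)\,p_\theta(d\theta).$$

The proof is in Appendix A. The logarithm of the Girsanov density between the two processes is of size $\sqrt h$. We show that the conditional expectation of its martingale part, given $K$ values of the path, is only of size $h\sqrt K$. We then reveal the path along partitions with about $2^kD$ intervals. Beyond level $k$, the measurement noise transmits only a fraction $2^{-k}$ of the remaining fluctuation. The levels therefore contribute $h\sqrt{2^kD}\,2^{-k}$, which is summable.

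**Remark 1** Suppose that $E[L^2V]<\infty$, and fix $T$, $\beta$ and $\gamma$. By (1),
$$\|p_Y-q_Y\|_{TV}\le C'h\,\min\big(J^{1/2},\,1+J^{1/4}\sigma^{-1/2}\big),$$
where $C'$ does not depend on the design, the grid or $\sigma$. If $L$, $A$ and the second moment of $Z$ stay bounded as $T$ grows, then $V$ grows only linearly in $T$.

Theorem 1 also gives back the three fixed-data bounds of Donnet and Samson, with Lipschitz continuity in place of infinite differentiability and without any moment condition.

**Corollary 1** *Let $d=d'=1$ and $g(x)=x$. Assume that $|F(x,t,\phi)-F(x',t',\phi)|\le L_0(|x-x'|+|t-t'|)$ for a constant $L_0\ge1$. Fix the design and $\sigma_0,\gamma_0>0$, and let $S$ be the set of all observation times. For every $y$ there is a constant $C(y)$ such that, whenever $h\le1/(2L_0)$, $\sigma\ge\sigma_0$ and $\gamma\ge\gamma_0$,*
$$
\big\|p_{Z_S,\Phi|Y=y}-q_{W_S,\Phi|Y=y}\big\|_{TV}\le\frac{2C(y)h}{p_Y(y;\theta)},\qquad |p_Y(y;\theta)-q_Y(y;\theta)|\le C(y)h .
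$$
*For any prior carried by such parameters,*
$$\|p_{\theta|Y=y}-q_{\theta|Y=y}\|_{TV}\le \frac{2C(y)h}{\int p_Y(y;\theta)\,p_\theta(d\theta)} .$$

Corollary 1 is proved in Appendix B.

## 4 Optimality of the bounds

Take $d=d'=1$, $g(x)=x$, $T=\gamma=Z_0=1$, $F(x,t,\phi)=-\phi x$ and $\Phi=\beta\in\{0,1\}$. Let $t_j=j/J$, and use the uniform grid of step $h=1/N$, where $N\ge2$ is a multiple of $J$. Let $0\le\sigma\le\sqrt J$, and set
$$D_*=\min(J,\sqrt J/\sigma)\ge1 .$$
Assumption (A) holds with $L=1$ and $A=0$, and $D\le3D_*$ by (1). Hence $\mathcal E_m\le Ch^2(D_*+m)$.

**Theorem 2** *In this example, there are absolute constants $c,C_0>0$ such that the following bounds hold.*

1. *For $\beta=1$, if $m$ divides $J$, $m\ge C_0D_*$ and $S=\{1/m,2/m,\dots,1\}$, then*
$$E\big\|p_{Z_S|Y}-q_{W_S|Y}\big\|_{TV}\ge c\,h\sqrt m .$$

2. *For $\beta=1$,*
$$\|p_Y-q_Y\|_{TV}\ge c\,h\sqrt{D_*}.$$

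3. *For the uniform prior on $\beta\in\{0,1\}$, with $\gamma$ and $\sigma$ known,*
$$E\big\|p_{\beta|Y}-q_{\beta|Y}\big\|_{TV}\ge c\,h\sqrt{D_*}.$$

Theorem 2 is proved in Appendix C. By Pinsker's inequality, it matches the three parts of Theorem 1 up to constants.

**Remark 2** An error of order $h$ cannot hold uniformly in the design. If no auxiliary point is used, so that $h=1/J$, the total variation error on the law of the data has exact order $h^{3/4}$ for $\sigma=1$ and $h^{1/2}$ for $\sigma=0$.

## 5 Theophylline pharmacokinetic example

The one-compartment model of Donnet and Samson has a constant initial value and the drift
$$F(x,t,\phi)=\frac{Dose\cdot K_aK_e}{Cl}\,e^{-K_at}-K_ex,$$
where $\phi=(\log K_e,\log K_a,\log Cl)$ is Gaussian. Since $\partial_xF=-K_e$ is unbounded in $\phi$, this model does not satisfy their assumption of uniformly bounded derivatives.

It does satisfy (A), with $L=K_a+K_e$ and $A=Dose\cdot K_e/Cl$. Solving the linear equation gives $E[Z(t)^2\,|\,\phi]\le(|Z_0|+A)^2+\gamma^2T$. Log-normal variables have moments of all orders, so $E[L^2V]<\infty$ and Theorem 1 applies.

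Consider $I$ independent subjects with a common dose, each observed at $J+1$ equidistant times, and use $k$ equal Euler steps between observations. Kullback–Leibler divergences add over subjects. For fixed $T$ and fixed $\theta$ with $\sigma>0$, we obtain
$$
\big\|p_Y^{\otimes I}-q_Y^{\otimes I}\big\|_{TV}\le C'\,\frac{\sqrt I}{k\,J^{3/4}} .
$$
Every statistic has the same distribution under the two models up to this error. It thus suffices that $k^2J^{3/2}/I\to\infty$, whereas a bound of order $h\sqrt J$ per subject would require $k^2J/I\to\infty$.

In the example of Section 4 with $\beta=1$, the corresponding condition is also necessary. Indeed, Theorem 2 gives
$$\big\|p_Y^{\otimes I}-q_Y^{\otimes I}\big\|_{TV}\ge2\big(1-(1-\mathsf H^2(p_Y,q_Y)/2)^I\big)\ge2\big(1-e^{-c'Ih^2D_*}\big).$$
In that example the two laws therefore merge if and only if $Ih^2D_*\to0$.

## 6 Discussion

The discretization error on the likelihood and on the posterior is controlled by the number of features of the path that the data resolve. The step may accordingly be taken larger when the data are noisy.

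The sharp bounds are averages over the data, and no optimality is claimed for the constant $C(y)$ of Corollary 1. The lower bounds concern equidistant designs; for a given irregular design we prove only the upper bounds. The dependence of $C$ on $d$ is not tracked. Finally, state-dependent volatilities and discontinuous drifts, which some of the works cited in Section 1 allow for exact observations, are not covered.

## A Proof of Theorem 1

In this appendix $C$ depends only on $d$, and $\|\cdot\|_p$ is the $L^p(P)$ norm. For a process $X$ we write $X^*=\sup_t|X_t|$.

### A.1 A normalized problem

Until Section A.7, let $T\le1$ and $R\ge1$, and let $b$ satisfy
$$
|b(t,x)-b(t,x')|\le|x-x'|,\qquad|b(t,x)|\le R+|x|,\qquad|b(t,x)-b(t',x)|\le(R+|x|)|t-t'|.\tag{2}
$$
Under $P$, let $dX_t=b(t,X_t)\,dt+dB_t$ with $X_0=0$. The observations $Y_j=g(X_{t_j})+\sigma\varepsilon_j$ are taken at an arbitrary finite family of grid points, and $D$ is defined with $\gamma=1$. Let $S$ be a set of $m$ grid points, and put $O=(Y,X_S)$.

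Let $\eta(t)$ be the largest grid point not exceeding $t$. Define
$$
\delta_t=b(\eta(t),X_{\eta(t)})-b(t,X_t),\qquad M_t=\int_0^t\delta_s\cdot dB_s,\qquad\Lambda_t=e^{M_t-\langle M\rangle_t/2},
$$
and write $M=M_T$. Gronwall's lemma gives $R+X^*\le e(R+B^*)$. Hence, for each $p<\infty$,
$$
|\delta_t|\le|B_t-B_{\eta(t)}|+6h(R+B^*),\qquad\|X^*\|_p\le C_pR,\qquad\|\delta_t\|_p\le C_p(\sqrt h+hR).\tag{3}
$$
Since $\delta_t$ grows at most linearly in $\sup_{s\le t}|B_s|$, the process $\Lambda$ is a martingale (Karatzas and Shreve, 1991, Corollary 3.5.16). By Girsanov's theorem, $X$ is the Euler scheme under $Q=\Lambda_TP$, and $\mathrm{KL}(P\|Q)=\frac12E\langle M\rangle_T$.

**Proposition A** *The laws of $O$ satisfy $\mathrm{KL}(P_O\|Q_O)\le Ch^2(D+m+R^2)$.*

In Lemmas 1 to 3, $b$ is also assumed smooth and bounded, with bounded derivatives of all orders. The constants depend only on (2), and the smoothness is removed in Lemma 4.

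### A.2 Conditioning on the endpoint

**Lemma 1** $\;\|E[M\,|\,X_T]\|_4\le Ch(1+R\sqrt T)^2$.

*Proof.* Let $f\in C_c^\infty(\mathbb R^d)$ with $\|f(X_T)\|_{4/3}\le1$. By duality it suffices to bound $E[Mf(X_T)]$. As in Talay and Tubaro (1990), introduce $u(t,x)=E[f(X_T)\,|\,X_t=x]$, and put $v=\nabla u$. Below, functions are evaluated at $(t,X_t)$, and $(\nabla b)_{ij}=\partial_jb_i$. The backward Kolmogorov equation and its gradient give
$$
f(X_T)=Ef(X_T)+\int_0^Tv\cdot dB,\qquad dv=-(\nabla b)^\top v\,dt+\nabla v\,dB.\tag{4}
$$

(a) *Two integrations by parts.* These are the formulas of Bismut (1984) and Elworthy and Li (1994). Let $\mathcal J_{t,r}$ be the Jacobian of the flow from $t$ to $r$, whose norm is at most $e$. By (4), $\mathcal J_{t,r}^\top v(r,X_r)$ is a martingale in $r$. So for any $\mathcal F_t$-measurable $\zeta$,
$$
|E[\zeta\cdot v]|=\frac1{T-t}\Big|E\Big[f(X_T)\int_t^T\mathcal J_{t,r}\zeta\cdot dB_r\Big]\Big|\le\frac{C\|\zeta\|_4}{\sqrt{T-t}}.\tag{5}
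$$
Next put $\Pi_t=t^{-1}\int_0^t(\mathrm{Id}-r\nabla b(r,X_r))^\top dB_r$. Since $\int_0^t\mathcal J_{r,t}(\mathrm{Id}-r\nabla b(r,X_r))\,dr=t\,\mathrm{Id}$, we have for every $a\in C_b^1$
$$
E[\nabla a(X_t)]=E[a(X_t)\Pi_t],\qquad\|\Pi_t\|_8\le Ct^{-1/2}.\tag{6}
$$

(b) *An identity for the error.* Let $\mathcal H=\partial_t-\frac12\Delta$, and let $\chi$ be a vector field with bounded derivatives, smooth in space and piecewise $C^1$ in time. Apply Itô's formula and (4) to $\chi\cdot v$. The bracket term is $\sum_j\partial_j(\partial_j\chi\cdot v)-\Delta\chi\cdot v$, and (6) applies to its first part. This gives
$$
\frac d{dt}E[\chi\cdot v]=E\big[\big(\mathcal H\chi+\nabla\chi\,(b+\Pi_t)-\nabla b\,\chi\big)\cdot v\big].\tag{7}
$$
In particular, $G(t)=E[b\cdot v]$ satisfies $G'(t)=E[(\mathcal Hb+\nabla b\,\Pi_t)\cdot v]$.

Write $b_\eta=b(\eta(t),X_{\eta(t)})$. By (4),
$$E[\delta_t\cdot v]=G(\eta(t))-G(t)-\int_{\eta(t)}^tE[(\nabla b\,b_\eta)\cdot v]\,dr .$$
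Let $w(t)=\tau_n-t\in[0,h]$ on $[\tau_{n-1},\tau_n)$. Since $E[Mf(X_T)]=\int_0^TE[\delta_t\cdot v]\,dt$, Fubini's theorem gives
$$
E[Mf(X_T)]=-\int_0^Tw\,E\big[\big(\partial_tb-\tfrac12\Delta b+\nabla b\,(\Pi_t+b_\eta)\big)\cdot v\big]\,dt .
$$

The term $\Delta b$ is not controlled by (2). To remove it, let $k_\rho$ be the $\mathcal N(0,\rho\,\mathrm{Id})$ density and set
$$\psi(t,\cdot)=\frac12\int_0^tw(r)\,k_{t-r}*\Delta b(r,\cdot)\,dr .$$
Then $\mathcal H\psi=\frac12w\Delta b$ and $\psi(0,\cdot)=0$. Integrate (7) with $\chi=\psi$, and apply (6) to the boundary term $E[\psi\cdot\nabla f(X_T)]$. We obtain
$$
E[Mf(X_T)]=E\big[(\psi\cdot\Pi_T-\operatorname{div}\psi)(T,X_T)\,f(X_T)\big]-\int_0^TE[\zeta_t\cdot v]\,dt,\tag{8}
$$
where
$$\zeta_t=w\big(\partial_tb+\nabla b\,(\Pi_t+b_\eta)\big)+\nabla\psi\,(b+\Pi_t)-\nabla b\,\psi .$$

(c) *Bounds on $\psi$.* We claim that
$$
|\psi(t,x)|\le Ch\sqrt t,\qquad\|\nabla\psi(t,X_t)\|_8\le Ch(1+R\sqrt t).\tag{9}
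$$
The first bound follows from $|k_\rho*\Delta b|\le C\rho^{-1/2}$.

For the second, write $b(r,\cdot)=b(t,\cdot)+(b(r,\cdot)-b(t,\cdot))$ in the definition of $\psi$. By (2), the difference contributes to $|\nabla\psi(t,x)|$ at most
$$Ch\int_0^t\rho^{-3/2}\rho\,(R+|x|)\,d\rho\le Ch\sqrt t\,(R+|x|).$$
The remaining part of $\partial_j\psi_i(t,\cdot)$ is $\mathcal Ua$, where $a=\partial_jb_i(t,\cdot)$ satisfies $|a|\le1$ and
$$\mathcal Ua=\frac12\int_0^tw(t-\rho)\,\Delta k_\rho*a\,d\rho .$$
The symbol of $\mathcal U$ is $\mu(\xi)=-\frac12\int_0^tw(t-\rho)|\xi|^2e^{-\rho|\xi|^2/2}d\rho$. It satisfies $|\xi|^{|\alpha|}|\partial^\alpha\mu(\xi)|\le C_\alpha h$ for every multi-index $\alpha$. By the Mikhlin multiplier theorem (Stein, 1970, Chapter IV, Theorem 3), these bounds imply that $\mathcal U$ has norm at most $Ch$ on $L^{16d}(\mathbb R^d)$.

Fix a ball of radius $\sqrt t$. Let $0\le\vartheta\le1$ be a smooth cutoff equal to 1 on the concentric ball of radius $2\sqrt t$ and supported in that of radius $3\sqrt t$. The multiplier bound controls $\mathcal U(\vartheta a)$. On the original ball,
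$$|\mathcal U((1-\vartheta)a)|\le h\int_0^t\int\frac{|y|^2}t\,|\Delta k_\rho(y)|\,dy\,d\rho\le Ch .$$
Thus, with $\omega=(\mathcal Ua)^8$, the average of $\omega^{2d}$ over any ball of radius $\sqrt t$ is at most $Ch^{16d}$. By Hölder's inequality, the average of $\omega$ over any ball of radius $s\sqrt t$, $s\le1$, is at most $Cs^{-1/2}h^8$.

Let $\nu$ be the uniform law on the centered ball of radius $\sqrt t$. Then
$$\omega=\omega*\nu+\operatorname{div}\Gamma,\qquad\Gamma(x)=\int_0^1\!\!\int y\,\omega(x-sy)\,\nu(dy)\,ds .$$
We have $\omega*\nu\le Ch^8$ and $|\Gamma|\le C\sqrt t\,h^8$. By (6), $E\omega(X_t)\le Ch^8+E[\Gamma(X_t)\cdot\Pi_t]\le Ch^8$. This proves (9).

(d) *Conclusion.* By (3), (6) and (9), the first term of (8) is at most $Ch(1+R\sqrt T)$ in absolute value, and
$$\|\zeta_t\|_4\le Ch(1+R\sqrt T)(R+t^{-1/2}).$$
Use (5), together with $\int_0^T(R+t^{-1/2})(T-t)^{-1/2}dt=2R\sqrt T+\pi$. $\square$

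### A.3 Conditioning on a partition

**Lemma 2** *Let $\mathcal T$ be a partition of $[0,T]$ into $K$ intervals of length at most $R^{-2}$, whose points need not be grid points. Then $\|E[M\,|\,X_{\mathcal T}]\|_4\le Ch\sqrt{K+R^2}$.*

*Proof.* Keep the points of $\mathcal T$ that lie on the grid, and replace each other point by its two neighbouring grid points. This gives a partition $s_0<\dots<s_{K'}$ with $K'\le2K$. Call $[s_{i-1},s_i]$ *exceptional* if its interior meets $\mathcal T$. An exceptional interval is a single grid step, and the other intervals have length at most $R^{-2}$.

Let $\mathcal A_i$ be generated by the whole path on $[s_{i-1},s_i]$ if this interval is exceptional, and by its two endpoint values otherwise. Then $\mathcal A=\bigvee_i\mathcal A_i$ contains $\sigma(X_{\mathcal T})$. Put $m_i=E[M_{s_i}-M_{s_{i-1}}\,|\,\mathcal A_i]$. By the Markov property, $E[M|\mathcal A]=\sum_im_i$ and $E[m_i|\mathcal F_{s_{i-1}}]=0$. Burkholder's and Minkowski's inequalities give
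$$\|E[M|X_{\mathcal T}]\|_4^2\le\|E[M|\mathcal A]\|_4^2\le C\sum_i\|m_i\|_4^2 .$$

On an exceptional interval, (3) gives $\|m_i\|_4^2\le C(s_i-s_{i-1})(h+h^2R^2)$. These terms sum to at most $Ch^2(K+R^2)$.

On any other interval, condition on $X_{s_{i-1}}=x$. After translation, (2) holds with $R+|x|$ in place of $R$. Lemma 1 and (3) then give $\|m_i\|_4\le Ch\,\|(2+X^*/R)^2\|_4\le Ch$. $\square$

### A.4 What the noise transmits about a bridge

**Lemma 3** *Let $\sigma>0$, and let $[s,s']\subset[0,T]$ have length $l\le1/300$. Condition on $X_s=x$ and $X_{s'}=z$, where $\bar R=R+\max(|x|,|z|)$ satisfies $\bar R\sqrt l\le2$. For almost every such $z$, every square integrable function $f$ of the observations made in $(s,s')$ satisfies, under the conditional law,*
$$\operatorname{Var}\big(E[f\,|\,X]\big)\le C\lambda\operatorname{Var}(f),\qquad\lambda=n(s,s')\,l/\sigma^2 .$$

*Proof.* (a) *The bridge is sub-Gaussian.* Shift time so that $s=0$. Write $X=\ell+\xi$, where $\ell$ is the linear interpolation between $x$ and $z$, and put $\zeta=\xi^*/\sqrt l$.

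Let $E_0$ denote the expectation under which $\xi$ is a Brownian bridge, so that $d\xi=d\tilde B-\xi\,(l-t)^{-1}dt$ for a Brownian motion $\tilde B$. The supremum of the absolute value of each coordinate of $\xi/\sqrt l$ exceeds $r$ with probability at most $2e^{-2r^2}$. Hence $E_0e^{\zeta^2}\le C$.

By Girsanov's theorem and disintegration (see Delyon and Hu, 2006), the conditional law of $\xi$ has a density proportional to $\exp(\int b\cdot dX-\frac12\int|b|^2dt)$ with respect to the Brownian bridge. Put $b^0_t=b(t,\ell_t)$ and $b^1_t=b(t,X_t)-b_t^0$, so that $|b_t^1|\le|\xi_t|$. Up to a deterministic constant, the exponent equals
$$
\Psi=\int b^1\cdot d\tilde B-\int\frac{b^1\cdot\xi}{l-t}\,dt+\Psi',\qquad
\Psi'=\int\Big(-\dot b^0\cdot\xi+b^1\cdot\dot\ell-b^0\cdot b^1-\tfrac12|b^1|^2\Big)dt .
$$
We have $|\dot\ell|\le2\bar R/l$, $|b^0|\le\bar R$ and $|\dot b^0|\le\bar R+|\dot\ell|$. Therefore
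$$|\Psi'|\le6\bar R\,\xi^*+\tfrac12l\,\xi^{*2}\le12\zeta+\tfrac12l^2\zeta^2 .$$
The bracket of the first term of $\Psi$ and the absolute value of the second are both at most $\Xi=\int_0^l|\xi_t|^2(l-t)^{-1}dt$. Each coordinate of $\xi_t/\sqrt{l-t}$ is centered Gaussian with variance at most 1. By Jensen's inequality, $E_0e^{72\,\Xi}\le(1-144\,l)^{-d/2}\le C$.

Recall that every continuous local martingale $N$ started at 0 satisfies
$$Ee^{aN}\le\big(Ee^{2a^2\langle N\rangle}\big)^{1/2}.\tag{10}$$
Hölder's inequality with three factors, and (10) with $a=\pm6$, give $E_0e^{2|\Psi|}\le C$. Under the conditional law, therefore,
$$
Ee^{\zeta^2/2}=\frac{E_0[e^{\zeta^2/2}e^\Psi]}{E_0e^\Psi}\le\big(E_0e^{\zeta^2}\big)^{1/2}\big(E_0e^{2\Psi}\big)^{1/2}E_0e^{-\Psi}\le C.\tag{11}
$$

(b) *Contraction.* The claim is trivial for $\lambda>1/4$, so assume $\lambda\le1/4$. Let $U$ be the vector with components $\sigma^{-1}(g(X_{t_j})-Eg(X_{t_j}))$, for $s<t_j<s'$. Up to an affine map, the observations are $U+\varepsilon$.

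Since $g$ is 1-Lipschitz, $|U|^2\le2\lambda(\zeta^2+E\zeta^2)$. By (11) and Jensen's inequality, $E|U|^2\le C\lambda$ and $Ee^{|U|^2}\le e^{C\lambda}$.

Let $\varphi$ be the standard Gaussian density. As $EU=0$, Jensen's inequality shows that the density $\bar p(y)=E\varphi(y-U)$ of $U+\varepsilon$ is at least $\varphi(y)e^{-E|U|^2/2}$. Consequently
$$
E\int\frac{(\varphi(y-U)-\bar p(y))^2}{\bar p(y)}\,dy\le e^{E|U|^2/2}\,Ee^{|U|^2}-1\le C\lambda .
$$
For centered $f$, we have $E[f|X]=\int f(y)(\varphi(y-U)-\bar p(y))\,dy$. The Cauchy–Schwarz inequality concludes. $\square$

### A.5 Chaining

**Lemma 4** *Under (2) alone, $\|E[M\,|\,O]\|_2\le Ch\sqrt{D+m+R^2}$.*

*Proof.* It suffices to bound $|E[Mf(O)]|$ by the right-hand side times $\|f(O)\|_2$, for bounded continuous $f$.

We may assume $b$ smooth. To see this, compose $b$ with the projections onto $[0,T]$ and onto the centered ball of radius $i$, and mollify at scale $1/i$. The resulting drifts are smooth with bounded derivatives, satisfy (2) with $R+1$, and differ from $b$ by at most $C(R+|x|)^2/i$. By Gronwall's lemma, the corresponding $X$ and $M$ converge in $L^2$ as $i\to\infty$, so the inequality passes to the limit.

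Normalize $\|f(O)\|_2=1$. Let $\mathcal T_0$ be the union of a partition realizing $D$, of $S$, and of the multiples of $1/(300R^2)$ in $[0,T]$. It has at most $K=D+m+300R^2$ intervals. Let $\mathcal T_k$ be obtained by the $2^k$-splitting of each interval of $\mathcal T_0$. These partitions are nested. The partition $\mathcal T_k$ has at most $2^{k+1}K$ intervals, and each of them satisfies
$$
s'-s\le\frac{2^{-k}}{300R^2},\qquad n(s,s')\,(s'-s)\le4^{-k}\sigma^2.\tag{12}
$$
Set $\mathcal G_k=\sigma(X_{\mathcal T_k})$ and
$$M^{(k)}=E[M|\mathcal G_k],\qquad\bar f=E[f(O)|X],\qquad f_k=E[\bar f|\mathcal G_k].$$
Lemma 2 gives
$$\|M^{(k)}\|_4\le Ch\,2^{k/2}\sqrt K.\tag{13}$$
For large $k$, all observation times belong to $\mathcal T_k$, and then $f_k=\bar f$. Hence
$$
E[Mf(O)]=E[M^{(0)}f_0]+\sum_{k\ge0}E\big[M^{(k+1)}(f_{k+1}-f_k)\big],\tag{14}
$$
with finitely many nonzero terms. If $\sigma=0$, then $f_0=\bar f$, and (13) finishes the proof. Assume now $\sigma>0$.

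Let $\Omega_k=\{\max_{s\in\mathcal T_k}|X_s|\le2^{k/2}R\}\in\mathcal G_k$. By (3) with $p=8$, $P(\Omega_k^c)\le C2^{-4k}$. On $\Omega_k$, (12) shows that Lemma 3 applies to every interval of $\mathcal T_k$, with $\lambda\le4^{-k}$.

We now use the tensorization of maximal correlation (Witsenhausen, 1975). Condition on $\mathcal G_k$, which fixes $X_S$. Average $f$ over the noise of the observations made at points of $\mathcal T_k$. This leaves $\bar f$ unchanged and does not increase the conditional second moment.

The pairs formed by the path on an interval and the observations inside it are conditionally independent. The operator $f\mapsto\bar f$ is therefore a tensor product over the intervals. Each factor preserves constants, and maps centered functions to centered functions with norm at most $\min(1,C2^{-k})$. Expand the tensor product along constants and centered functions. Every non-constant component has at least one centered factor, and the components remain orthogonal. It follows that
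$$\operatorname{Var}(\bar f\,|\,\mathcal G_k)\le C4^{-k}E[f(O)^2\,|\,\mathcal G_k]\qquad\text{on }\Omega_k .$$

Thus $\|(f_{k+1}-f_k)\mathbf 1_{\Omega_k}\|_2\le C2^{-k}$, while $\|f_{k+1}-f_k\|_2\le1$ in any case. By Hölder's inequality and (13), the $k$-th term of the sum in (14) is at most
$$
\|M^{(k+1)}\|_4\big(C2^{-k}+P(\Omega_k^c)^{1/4}\big)\le Ch\sqrt K\,2^{-k/2}
$$
in absolute value. The first term of (14) is at most $Ch\sqrt K$. Summing over $k$ proves the lemma. $\square$

### A.6 Proof of Proposition A

Let $c_0\in(0,1)$ be a small constant. If $hR>c_0$, then $h\le1\le h^2R^2/c_0^2$. By data processing and (3),
$$\mathrm{KL}(P_O\|Q_O)\le\tfrac12E\langle M\rangle_T\le C(h+h^2R^2)\le Ch^2R^2 .$$

Suppose now that $hR\le c_0$. By (3), $\|\delta_t\|_8\le C\sqrt{hR}$ and
$$\langle M\rangle_T\le2\int_0^T|B_t-B_{\eta(t)}|^2dt+144\,h^2(R^2+B^{*2}).$$
For $c_0$ small, Jensen's inequality and the Gaussian tail of $B^*$ give $Ee^{128\langle M\rangle_T}\le C$. By (10), $\|\Lambda_t\|_8\le C$.

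Since $d\Lambda=\Lambda\,\delta\cdot dB$, the Burkholder–Davis–Gundy inequality gives $\|\Lambda_t-1\|_4\le C\sqrt{hR}$. It also gives $\|\log\Lambda_T\|_4\le C\sqrt{hR}$. Then
$$
\|\Lambda_T-1-M\|_2=\Big\|\int_0^T(\Lambda_t-1)\,\delta_t\cdot dB_t\Big\|_2\le ChR .
$$
The density of $Q_O$ with respect to $P_O$ is $r=E[\Lambda_T|O]$. By Lemma 4, $\|r-1\|_2^2\le Ch^2(D+m+R^2)$.

For $r\ge1/e$ we have $r-1-\log r\le4(r-1)^2$. For $r<1/e$ we have $r-1-\log r\le(\log r)^4$, and Jensen's inequality gives $0<-\log r\le E[-\log\Lambda_T|O]$. Therefore
$$
\mathrm{KL}(P_O\|Q_O)=E[r-1-\log r]\le4\|r-1\|_2^2+\|\log\Lambda_T\|_4^4\le Ch^2(D+m+R^2).\qquad\square
$$

### A.7 End of the proof

We return to the general model. Fix $\Phi=\phi$ and put $X_t=\sqrt L\,Z(t/L)/\gamma$. This process has unit volatility. By (A), its drift satisfies (2) with $a=\sqrt LA/\gamma$ in place of $R$. The horizon becomes $LT$, the step $\tilde h=Lh$, and the noise level $\sqrt L\sigma/\gamma$. The rescaled observation function is still 1-Lipschitz, and $D$ is unchanged. Moreover,
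$$V=(1+LT)\big(1+a^2+\sup_tE|X_t|^2\big).$$
We claim that
$$
\mathrm{KL}\big(p_{Y,Z_S|\phi}\,\big\|\,q_{Y,W_S|\phi}\big)\le C\tilde h^2(D+m+V).\tag{15}
$$

If $\tilde h>1/2$, Girsanov's theorem bounds the left-hand side by $\frac12E\int_0^{LT}|\delta_t|^2dt\le4V\le16\tilde h^2V$.

If $\tilde h\le1/2$, choose grid points $0=r_0<\dots<r_n=LT$ with gaps at most 1 and $n\le1+2LT$. Add the values $X_{r_i}$ to the data, which can only increase the divergence. The data at time 0 have the same law in both models. In both models, the conditional law of the data from $(r_{i-1},r_i]$ given the earlier data depends only on $X_{r_{i-1}}$.

After translation, Proposition A applies to this conditional law with $R_i=1+a+|X_{r_{i-1}}|$. The effective numbers of observations of the $n$ pieces sum to at most $D+n$. The numbers of exactly observed points sum to at most $m+n$. By the chain rule, the divergence is at most
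$$C\tilde h^2\Big(D+m+2n+\sum_iER_i^2\Big)\le C\tilde h^2(D+m+V).$$
This proves (15).

The law of $\Phi$ is the same in both models, so integrating (15) gives
$$\mathrm{KL}\big(p_{Y,Z_S,\Phi}\,\big\|\,q_{Y,W_S,\Phi}\big)\le C\mathcal E_m(\theta).$$
By the chain rule, the left-hand side equals $\mathrm{KL}(p_Y\|q_Y)+E\,\mathrm{KL}(p_{Z_S,\Phi|Y}\|q_{W_S,\Phi|Y})$. This proves part 1, and part 2 on taking $S=\emptyset$.

Finally, the divergence between the joint laws of $(\theta,Y)$ is $\int\mathrm{KL}(p_Y(\cdot;\theta)\|q_Y(\cdot;\theta))\,p_\theta(d\theta)$. The chain rule, conditioning on $Y$, gives part 3. $\square$

## B Proof of Corollary 1

Here constants may depend on $L_0$, the design, $\sigma_0$ and $\gamma_0$. Fix $\phi$, and put $F_0=F(Z_0,0,\phi)$ and $\rho=|Z_0|+|F_0|$. Assumption (A) holds with $L=L_0$ and $A=1+\sup_t|F(0,t,\phi)|\le C(1+\rho)$. Gronwall's lemma gives $V\le C(1+\rho^2/\gamma^2)$. By (15),
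$$\mathsf H(p_{Z_S|\phi},q_{W_S|\phi})\le Ch(1+\rho/\gamma).$$

The process $U=Z-Z_0-\gamma B$ solves $U'=F_0+\kappa_tU+e_t$, with $|\kappa_t|\le L_0$ and $|e_t|\le L_0(T+\gamma B^*)$. Variation of constants gives $|F_0|\le C(|U(T)|+1+\gamma B^*)$, and hence
$$\rho\le C(1+|Z_S|+\gamma B^*).$$
The same argument applies to $W$, because the products $\prod(1+h_n\kappa_n)$ lie in $[e^{-2L_0T},e^{L_0T}]$ when $L_0h\le1/2$.

Let $\varphi_y(z)$ be the density at $y$ of $Y$ given $Z_S=z$. Uniformly in $\sigma\ge\sigma_0$, we have $\varphi_y(z)\le C(y)/(1+|z|)$. It follows that
$$(1+\rho/\gamma)\big(\|\varphi_y(Z_S)\|_2+\|\varphi_y(W_S)\|_2\big)\le C(y).$$
Writing $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$ and using the Cauchy–Schwarz inequality, we get
$$\int\varphi_y\,|p_{Z_S|\phi}-q_{W_S|\phi}|\le C(y)h,$$
uniformly in $\phi$ and $\theta$. Integration over $\phi$ gives the likelihood bound. The two other bounds follow from Bayes' formula and the inequality $\|\mu/|\mu|-\nu/|\nu|\|_{TV}\le2\|\mu-\nu\|_{TV}/|\mu|$, valid for positive measures with masses $|\mu|$ and $|\nu|$. $\square$

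## C Proof of Theorem 2

The observation $Y_0$ is independent of the others and has the same law in all the models considered, so we discard it. We use Theorem 1.1 of Devroye *et al.* (2020). It states that if $\Sigma_1,\Sigma_2$ are positive definite and $\Sigma_1^{-1}\Sigma_2-\mathrm{Id}$ has eigenvalues $\nu_i$, then
$$
\|\mathcal N(\mu,\Sigma_1)-\mathcal N(\mu,\Sigma_2)\|_{TV}\ge\tfrac1{50}\min\Big(1,\big(\textstyle\sum_i\nu_i^2\big)^{1/2}\Big).\tag{16}
$$

**Part 2.** On the grid, the Euler scheme has exactly the law of the process $dU=-\kappa U\,dt+\rho\,dB$, $U(0)=1$, where
$$
\kappa=-\frac{\log(1-h)}h\in\Big[1+\frac h2,\,1+h\Big],\qquad\rho^2=\frac{2\kappa}{2-h}\ge1+h .
$$
Let $\tilde p$ be the law of the data when the hidden process has rate $\kappa$ and volatility 1. Since $EZ(t)^2\le1$, Girsanov's theorem and Pinsker's inequality give $\|p_Y-\tilde p\|_{TV}\le h$.

The laws $\tilde p$ and $q_Y$ are Gaussian with the same mean. Their covariances are $\Sigma+\sigma^2\mathrm{Id}$ and $\rho^2\Sigma+\sigma^2\mathrm{Id}$, where, with $x_0=0$,
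$$
x^\top\Sigma^{-1}x=\frac{2\kappa}{1-e^{-2\kappa/J}}\sum_{j=1}^J(x_j-e^{-\kappa/J}x_{j-1})^2\le C\Big(J\sum_{j=1}^J(x_j-x_{j-1})^2+\frac{|x|^2}J\Big).
$$
The form $\sum_j(x_j-x_{j-1})^2$ has eigenvalues $4\sin^2\frac{(2i-1)\pi}{4J+2}\le\pi^2i^2/J^2$, for $1\le i\le J$. By the min-max principle, the $i$-th largest eigenvalue of $\Sigma$ satisfies $\lambda_i\ge cJ/i^2$. For $i\le D_*$ we have $\sigma^2\le J/i^2$, and so
$$\nu_i=(\rho^2-1)\frac{\lambda_i}{\lambda_i+\sigma^2}\ge ch .$$
As $h\sqrt{D_*}\le1$, (16) yields
$$\|p_Y-q_Y\|_{TV}\ge c_1h\sqrt{D_*}-h.\tag{17}$$

To cover small $D_*$, consider $\bar Y=J^{-1}\sum_{j\ge1}Y_j$. It is Gaussian in both models, with variance at most 2 because $\sigma^2\le J$. Its means differ by $J^{-1}\sum_j(e^{-t_j}-e^{-\kappa t_j})\ge ch$. The event $\{\bar Y>E_q\bar Y\}$ therefore shows that $\|p_Y-q_Y\|_{TV}\ge c_2h$. Together with (17), this proves part 2.

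**Part 1.** Part 2, applied to $m$ exact observations, gives $\|p_{Z_S}-q_{W_S}\|_{TV}\ge ch\sqrt m$. On the other hand,
$$\|p_{Z_S}-q_{W_S}\|_{TV}\le E\|p_{Z_S|Y}-q_{W_S|Y}\|_{TV}+\|p_Y-q_Y\|_{TV}.$$
By Theorem 1, the last term is at most $Ch\sqrt{D_*}$. This is at most $\frac c2h\sqrt m$ when $C_0$ is large enough.

**Part 3.** Let $p_\beta$ and $q_\beta$ be the densities of the data. For $\beta=0$ the scheme is exact, so $q_0=p_0$. Bayes' formula gives, for any $K>1$ and $G=\{q_1\le Kp_0\}$,
$$
E\|p_{\beta|Y}-q_{\beta|Y}\|_{TV}=\int\frac{p_0\,|p_1-q_1|}{p_0+q_1}\ge\frac1{1+K}\int_G|p_1-q_1| .
$$
By Markov's inequality, $p_0(G^c)\le1/K$. By Girsanov's theorem, $\mathrm{KL}(p_1\|p_0)$ and $\mathrm{KL}(q_1\|p_0)$ are bounded by an absolute constant. The inequality $\mu(G^c)\log(1/p_0(G^c))\le\mathrm{KL}(\mu\|p_0)+\log2$ then bounds $p_1(G^c)$ and $q_1(G^c)$ by $C/\log K$. By the Cauchy–Schwarz inequality and Theorem 1,
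$$
\int_{G^c}|p_1-q_1|\le\mathsf H(p_1,q_1)\Big(\sqrt{p_1(G^c)}+\sqrt{q_1(G^c)}\Big)\le\frac{Ch\sqrt{D_*}}{\sqrt{\log K}} .
$$
For a large absolute constant $K$, this is at most half the lower bound of part 2. Hence $\int_G|p_1-q_1|\ge\frac c2h\sqrt{D_*}$, which proves part 3. $\square$
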